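# Nonlinear Lagrange Duality Without Compactness: Convex Programs with Tame Constraints on Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible programs on the cone of positive definite matrices with its affine-invariant geodesics, and more generally on matrix models of symmetric spaces of nonpositive curvature. The constraint function is continuous, geodesically quasiconvex and tame (for instance, semialgebraic). For every continuous geodesically convex objective with finite optimal value, we prove that the perturbation function is Hölder continuous at zero. Hence a general class of nonlinear Lagrangians has zero duality gap, and a penalty function of lower order is exact. No Slater point, bounded level set or optimal solution is required. On flat spaces the gap also vanishes for every uniformly continuous objective. The proofs rest on a continuity theorem for infima of tame convex families. That theorem also gives the minimax equality for continuous tame convex–concave functions, with neither set compact, whenever the upper value is not $+\infty$.

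**Key words:** Nonlinear Lagrangian function, zero duality gap, geodesic convexity, o-minimal structure, exact penalty, minimax theorem

## 1. Introduction

Lagrangian and penalty methods replace a constrained problem by unconstrained ones, and they find the right value only if there is no duality gap. For nonlinear and augmented Lagrangians, this amounts to lower semicontinuity of the perturbation function [17, 8]. Exactness of a penalty on an unbounded set is likewise equivalent to a global calmness property [13]. These equivalences leave open which programs have such properties.

Wang, Yang and Yang [20] addressed this question in metric spaces. Their duality theorem assumes that the relaxed feasible sets shrink upper semicontinuously to the feasible set. They point out that this hypothesis, $(H_5)$, is hard to check. Their Corollary 3.4 treats arcwise quasiconvex constraints, provided that the feasible set is bounded.

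In Euclidean space boundedness cannot be dropped, even for convex semialgebraic data. The classical gap-free classes have special structure: posynomial programs [10], convex polynomial programs [2] and separable programs [19]. For geodesically convex programs, such as those in [1, 7, 18], the minimax theorem of [22] needs one compact set.

This paper shows that boundedness can be dropped on symmetric spaces of nonpositive curvature, when the constraints are tame in matrix coordinates. Let $\psi$ be continuous, tame and geodesically quasiconvex, and let $f_0$ be any continuous geodesically convex function. Our main result, Theorem 3.2, states that

$$\inf\{f_0(x)\mid\psi(x)\le\delta\}\ \ge\ \inf\{f_0(x)\mid\psi(x)\le0\}-C\delta^{\alpha}$$

for some $C,\alpha>0$ and all small $\delta\ge0$, provided that the infimum on the right is finite. Zero duality gap and exact penalization follow. The constants depend on the data and are not explicit. On flat spaces we also prove the metric form of $(H_5)$, which admits nonconvex objectives. In the hyperbolic plane $(H_5)$ can fail, so the main theorem cannot be obtained by verifying it.

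The proof has two parts. First, distance in these spaces is the logarithm of a semialgebraic function. For tame data, the points that witness a gap therefore escape to infinity at one of finitely many logarithmic speeds. Convexity reduces the speed by any factor while keeping part of the gap, and this forces the speed to be zero (Theorem 3.1). Second, we remove the tameness of the objective by eliminating recession directions one at a time.

The closest precedents for the first part are [3, 4]. There, logarithmic bounds for near-minimizers of exponential sums give Hölder continuity of the Brascamp–Lieb constant and of operator capacity. Eliminating recession directions is a classical Euclidean device (see [2, 10]). The space of asymptotic rays that we use for it goes back to Karpelevich (see [6]). The passage from a Hölder estimate to an exact penalty follows Warga [21].

## 2. Symmetric Spaces, Generalized Lagrangians and Dual Programs

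Fix a polynomially bounded o-minimal expansion of the real field in which every power function $s\mapsto s^r$ $(s>0,\ r\in\mathbb R)$ is definable. Such structures exist [14]. A set or function is called *tame* if it is definable, with parameters, in this structure. Semialgebraic functions and posynomials with real exponents are tame. We use the following facts (see [9, Section 4] and [14]).

- **(T1)** A set defined from tame sets by a first-order formula is tame. A tame family of nonempty sets has a tame selection.
- **(T2)** If $g:A\times(1,\infty)\to(0,\infty)$ is tame, there is a finite set $E\subset\mathbb R$ with the following property: for each $a\in A$ there is $r\in E$ such that $g(a,s)/s^r$ has a finite positive limit as $s\to\infty$. In particular, a tame nondecreasing function $\eta\ge0$ with $\eta(0+)=0$ is $O(\delta^\alpha)$ as $\delta\downarrow0$, for some $\alpha>0$.
- **(T3)** A continuous tame function on a compact set is Hölder continuous.

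Let $\mathbb P_n$ be the set of real symmetric positive definite $n\times n$ matrices. For $x,y\in\mathbb P_n$ and $t\in\mathbb R$, put

$$x\#_ty=x^{1/2}(x^{-1/2}yx^{-1/2})^tx^{1/2},\qquad \rho(x,y)=\min\{r\ge0\mid e^{-r}x\preceq y\preceq e^rx\}.$$

The curves $t\mapsto x\#_ty$ are the geodesics of the affine-invariant Riemannian metric. The Thompson metric $\rho$ is within a factor $\sqrt n$ of the Riemannian distance. Its closed balls are compact, and $e^\rho$ is semialgebraic. The distance between two sets means the infimum of the distances between their points. The following facts are standard [5, 18].

- **(G1)** Every congruence $x\mapsto gxg^\top$, with $g$ invertible, preserves $\rho$ and commutes with $\#_t$.
- **(G2)** $(x\#_ay)\#_t(x\#_by)=x\#_{(1-t)a+tb}\,y$ and $\rho(x\#_ay,x\#_by)=|a-b|\,\rho(x,y)$.
- **(G3)** $\rho(x\#_ty,x'\#_ty')\le(1-t)\rho(x,x')+t\rho(y,y')$ for $0\le t\le1$.

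In $\mathbb P_n$, convexity of sets and functions always refers to the arcs $x\#_ty$, $0\le t\le1$. A function is quasiconvex if its sublevel sets are convex. By (G3), the distance to a convex set is a convex function.

DEFINITION 2.1. A *symmetric space* is a nonempty tame set $X$, closed in $\mathbb P_n$, such that $x\#_ty\in X$ for all $x,y\in X$ and all $t\in\mathbb R$. We call it *flat* if it consists of diagonal matrices.

Every simply connected Riemannian symmetric space of nonpositive curvature has such a model, with the same geodesics (see [11]).

A continuous convex function $f:X\to\mathbb R$ is Lipschitz on each ball. Indeed, let $|f|\le c$ on the concentric ball of radius larger by one. Prolonging the geodesic from $x$ to $y$ by unit length gives $f(y)-f(x)\le2c\,\rho(x,y)$.

Consider the problem

$$\text{(P)}\qquad \min\{f_0(x)\mid x\in X,\ \psi(x)\le0\},$$

where $f_0,\psi:X\to\mathbb R$ are continuous. For $\delta\ge0$, write

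$$X_\delta=\{x\in X\mid\psi(x)\le\delta\},\qquad v(\delta)=\inf_{X_\delta}f_0,\qquad M_P=v(0).$$

Throughout, $X_0\neq\emptyset$ and $M_P$ is finite. Our hypothesis on the constraints is

- **(Q)** $X$ is a symmetric space, and $\psi$ is tame and quasiconvex.

Finitely many constraints are covered by taking their maximum.

Given a nonempty set $R$ and a function $L:X\times R\to\mathbb R$, the dual program is

$$\text{(D)}\qquad M_D=\sup_{d\in R}q(d),\qquad q(d)=\inf_{x\in X}L(x,d).$$

We always assume the following.

- **(L1)** $L(x,d)=f_0(x)$ for $x\in X_0$ and $d\in R$.
- **(L2)** For each $\epsilon>0$ there is $\delta>0$ such that $L(x,d)\ge f_0(x)-\epsilon$ for $x\in X_\delta$ and $d\in R$.
- **(L3)** For each $\gamma>0$ there is $d\in R$ such that $L(x,d)\ge\gamma\psi(x)$ for $x\notin X_0$.

Conditions (L1) and (L3) are $(H_2)$ and $(H_4)$ of [20]. Condition (L2) is a uniform version of $(H_3)$, and it holds whenever $L\ge f_0$. The argument of [20] gives the next bound.

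PROPOSITION 2.1. $v(0+)\le M_D\le M_P$.

*Proof.* The second inequality follows from (L1). Given $\epsilon>0$, take any sufficiently small $\delta$ in (L2). Choose $\gamma>0$ with $\gamma\delta\ge M_P$, and take $d$ from (L3). Then $q(d)\ge\min\{v(\delta)-\epsilon,M_P\}=v(\delta)-\epsilon$. Let $\delta\downarrow0$ and then $\epsilon\downarrow0$. □

## 3. Zero Duality Gap

Epi-convergence implies convergence of infima under an additional condition such as eventual level-boundedness [16, Chapter 7]. We first show that, for tame convex families, a property of the space can replace that condition.

DEFINITION 3.1. Let $X\subset\mathbb R^N$ be tame, and let a point $x\#_ty\in X$ be given for all $x,y\in X$ and $0<t<1$. Convexity on $X$ refers to these points. We say that $X$ has *property (C)* if there are a constant $\kappa\ge1$ and a continuous tame function $\omega:X\to[1,\infty)$ with compact sublevel sets such that

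$$\omega(x\#_ty)\le\kappa\,\omega(x)^{\kappa}\,\omega(y)^{\kappa t}.\tag{1}$$

By (G3), every symmetric space has property (C), with $\omega(x)=e^{\rho(I,x)}$ and $\kappa=1$.

THEOREM 3.1. *Let $X$ have property (C), let $\Theta$ be a tame set, and let $\bar\theta\in\Theta$. Let $F:X\times\Theta\to\mathbb R\cup\{+\infty\}$ be convex in $x$, with $F$ or $e^F$ tame. Assume that*

(i) *$F$ is lower semicontinuous at $(x,\bar\theta)$ for every $x$;*

(ii) *for every $x$ and every sequence $\theta_k\to\bar\theta$ in $\Theta$, there are $x_k\to x$ with $\limsup F(x_k,\theta_k)\le F(x,\bar\theta)$;*

(iii) *$F(\cdot,\bar\theta)\not\equiv+\infty$.*

*Then $V(\theta)=\inf_{x\in X}F(x,\theta)$ tends to $V(\bar\theta)$ as $\theta\to\bar\theta$.*

*Proof.* By (ii), $\limsup V(\theta)\le V(\bar\theta)$. Suppose that $\liminf V(\theta)<c<m:=V(\bar\theta)$. Then $m$ is finite by (iii). For $c\le b<m$ and $s>1$, define

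$$N(b,s)=\inf\{\omega(x)\mid F(x,\theta)\le b\text{ for some }\theta\in\Theta\text{ with }|\theta-\bar\theta|\le1/s\}.$$

This number lies in $[1,\infty)$, and it is a tame function of $(b,s)$ or of $(e^b,s)$. By (T2) there are $r_0,r_1>0$, independent of $b$, such that $N(b,s)=O(s^{r_1})$ as $s\to\infty$ and

$$\text{either}\quad N(b,s)=O(1)\quad\text{or}\quad\liminf_{s\to\infty}N(b,s)/s^{r_0}>0.$$

Fix $t\in(0,1)$ with $\kappa tr_1<r_0$. Since $(1-t)m+tc<m$, we can choose $\bar x$ and $b$ with

$$c<(1-t)F(\bar x,\bar\theta)+tc<b<m.$$

For each integer $k\ge2$, choose $y_k$ and $\theta_k$ with

$$|\theta_k-\bar\theta|\le1/k,\qquad F(y_k,\theta_k)\le c,\qquad\omega(y_k)\le2N(c,k).$$

Take $x_k\to\bar x$ as in (ii). By convexity, $F(x_k\#_ty_k,\theta_k)\le b$ for large $k$. Hence (1) gives

$$N(b,k)\le\omega(x_k\#_ty_k)=O(k^{\kappa tr_1})=o(k^{r_0}).$$

It follows that $N(b,k)$ is bounded. So there are points $z_k$ in a compact subset of $X$ and parameters $\theta_k'\to\bar\theta$ with $F(z_k,\theta'_k)\le b$. By (i), a cluster point $z$ of $(z_k)$ satisfies $F(z,\bar\theta)\le b<m$, which is impossible. □

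COROLLARY 3.1 (Minimax). *Let $X$ have property (C). Let $Y$ be a nonempty closed tame convex subset of a Euclidean space or of $\mathbb P_l$. Let $G:X\times Y\to\mathbb R$ be continuous, convex in $x$ and concave in $y$, with $G$ or $e^G$ tame. If $\inf_X\sup_YG<+\infty$, then*

$$\inf_{x\in X}\sup_{y\in Y}G(x,y)=\sup_{y\in Y}\inf_{x\in X}G(x,y).$$

*Proof.* For $0<\theta\le1$, let $Y_\theta$ be the closed ball in $Y$ about a fixed point, of Euclidean radius $1/\theta$ or Thompson radius $\log(1/\theta)$, respectively. Put $Y_0=Y$ and $F(x,\theta)=\sup_{y\in Y_\theta}G(x,y)$. At $\bar\theta=0$, condition (i) holds because each $y$ lies in $Y_\theta$ for small $\theta$. Condition (ii) holds with $x_k=x$. Thus $V(\theta)\to\inf_X\sup_YG$.

Fan's theorem [12] gives the minimax equality for a convex-like and concave-like function when the maximizing variable ranges over a compact set and the function is upper semicontinuous in it. It needs no linear structure. Therefore $V(\theta)=\max_{Y_\theta}\inf_XG\le\sup_Y\inf_XG$ for $\theta>0$. Let $\theta\downarrow0$. The reverse inequality always holds. □

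From now on, $X$ is a symmetric space.

DEFINITION 3.2. A family $(S_\delta)_{\delta\ge0}$ of closed convex subsets of $X$ is *admissible* if it increases with $\delta$, the set $\{(x,\delta)\mid x\in S_\delta\}$ is tame, and $\bigcap_{\delta>0}S_\delta=S_0\ne\emptyset$.

Under (Q), the family $(X_\delta)$ is admissible.

COROLLARY 3.2. *If $(S_\delta)$ is admissible and $\Gamma\subset\mathbb P_n$ is nonempty, tame and convex, then $\rho(\Gamma,S_\delta)\to\rho(\Gamma,S_0)$ as $\delta\downarrow0$.*

*Proof.* Let $F(x,\delta)=\rho(x,\Gamma)$ for $x\in S_\delta$, and $F(x,\delta)=+\infty$ otherwise. Then $F$ is convex in $x$ and $e^F$ is tame. If $x_k\in S_{\delta_k}$, $x_k\to x$ and $\delta_k\to0$, then $x\in S_0$. This gives (i). Condition (ii) holds with $x_k=x$, and (iii) holds because $S_0\neq\emptyset$. Apply Theorem 3.1. □

To handle objectives that are not tame, we construct a reduction along a ray. Suppose that $I\in X$ and $e^H\in X$, where $H\ne0$ is symmetric. After an orthogonal congruence,

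$$H=\operatorname{diag}(h_1I,\dots,h_lI),\qquad h_1>\dots>h_l.$$

Blocks refer to this partition. Each $x\in\mathbb P_n$ has a unique factorization $x=u\Delta u^\top$, where $u=u(x)$ is block upper unitriangular and $\Delta=\Delta(x)$ is block diagonal and positive definite. Both factors are continuous rational functions of $x$. For $t\in\mathbb R$, define the flows

$$\Phi_tx=u\Delta e^{tH}u^\top,\qquad\sigma_tx=e^{-tH/2}xe^{-tH/2}.$$

The matrix $u_t=e^{-tH/2}ue^{tH/2}$ has blocks $e^{-t(h_i-h_j)/2}u_{ij}$. Therefore

$$\sigma_t\Phi_tx=u_t\Delta u_t^\top\longrightarrow\Delta(x)\qquad(t\to\infty).\tag{2}$$

Uniqueness of the factorization gives, for every invertible block upper triangular $g$,

$$\Phi_t(gxg^\top)=g(\Phi_tx)g^\top.\tag{3}$$

In particular, $\Phi_tx=ge^{tH}g^\top$ with $g=u\Delta^{1/2}$, so $t\mapsto\Phi_tx$ is a geodesic.

LEMMA 3.1. *Let $x,y\in\mathbb P_n$.*

(a) *For fixed $t\ge0$, $\ x\#_{t/s}\,e^{sH}\to\Phi_tx$ as $s\to\infty$.*

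(b) *For a fixed integer $\mu$, $\ \Phi_{-t}(\Phi_tx\,\#_\mu\,\Phi_ty)\to x$ as $y\to x$, uniformly in $t\ge0$.*

(c) *If $\Delta(x)=\Delta(y)$, then $\Phi_{-t}(x\,\#_{1/2}\,\Phi_{2t}y)\to x$ as $t\to\infty$.*

*Proof.* (a) We have $\Phi_tx=x\#_{t/s}\Phi_sx$. The distance $\rho(\Phi_sx,e^{sH})=\rho(\sigma_s\Phi_sx,I)$ stays bounded by (2). Now apply (G3).

In (b) and (c), equation (3) and (G1) allow us to assume that $x=I$. In (c) we then have $\Delta(y)=I$.

(b) For $y=u\Delta u^\top$, put

$$B_t(y)=(\Phi_ty)e^{-tH}=u\,\Delta\,u_{2t}^\top.$$

As $y\to I$, this matrix tends to $I$ uniformly in $t\ge0$. Let $z=\Phi_{-t}(e^{tH}\#_\mu\Phi_ty)$. The identity $a\#_\mu b=(ba^{-1})^\mu a$ gives $B_t(z)=B_t(y)^\mu$, which also tends to $I$ uniformly.

Now $B_t(z)$ is the product of $u(z)$, $\Delta(z)$ and a block lower unitriangular matrix. Such a factorization is unique, and by Gaussian elimination its factors are continuous functions of the product near $I$. Thus $u(z)\to I$ and $\Delta(z)\to I$ uniformly in $t$.

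(c) Put $w=I\#_{1/2}\Phi_{2t}y=(\Phi_{2t}y)^{1/2}$. By (G3) and (2),

$$\rho(w,e^{tH})\le\tfrac12\rho(\Phi_{2t}y,e^{2tH})\to0.$$

So $\sigma_tw\to I$, and $\Delta(w)e^{-tH}=\Delta(\sigma_tw)\to I$. It remains to prove that $u(w)\to I$.

Fix $2\le j\le l$. Partition all matrices into $2\times2$ form, grouping the first $j-1$ blocks together and the remaining blocks together. Let $Q=w_{12}w_{22}^{-1}$. Then

$$(w^2)_{22}=w_{22}(I+Q^\top Q)w_{22}.$$

Since $w^2=u(y)e^{2tH}u(y)^\top$, we have $\det\,(w^2)_{22}=\det\,(e^{2tH})_{22}$. Consequently

$$\det(I+Q^\top Q)=\big[\det\,(\sigma_tw)_{22}\big]^{-2}\to1,$$

and so $Q\to0$. The factorization of $w$ gives $u(w)_{12}=Q\,u(w)_{22}$. As $u(w)_{22}$ is block upper unitriangular, $u(w)_{12}$ and $Q$ have the same first block column. This column is the part of the $j$th block column of $u(w)$ above the diagonal. Since $j$ was arbitrary, $u(w)\to I$. □

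For a block diagonal matrix $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_l)\in\mathbb P_n$, let

$$\beta(\Delta)=\frac{\operatorname{tr}(H\log\Delta)}{\operatorname{tr}H^2}=\frac{\sum_jh_j\log\det\Delta_j}{\operatorname{tr}H^2}.$$

Define

$$\pi(x)=\Delta(x)\,e^{-\beta(\Delta(x))H},\qquad X'=\{x\in X\mid\pi(x)=x\}.$$

The map $\pi$ is continuous. It is tame because each $e^{-h_i\beta(\Delta)}$ is a product of real powers of determinants. We have $\beta(\Delta e^{tH})=\beta(\Delta)+t$, and $\beta$ is affine along block diagonal geodesics. Hence

$$\pi\circ\pi=\pi\circ\Phi_t=\pi\circ\sigma_t=\pi,\qquad\pi(\Delta\#_\lambda\Delta')=\pi(\Delta)\#_\lambda\pi(\Delta')\tag{4}$$

for block diagonal $\Delta,\Delta'$ and real $t,\lambda$.

The space $X$ is invariant under every $\sigma_t$, since $axa=a\#_{-1}(I\#_{-1}x)$ and $e^{-tH/2}\in X$. It is invariant under $\Phi_1$ by Lemma 3.1(a), and hence under every $\Phi_t$, since $\Phi_tx=x\#_t\Phi_1x$. By (2), $\Delta(x)\in X$ for $x\in X$. Thus $\pi(x)=\sigma_{\beta(\Delta(x))}\Delta(x)\in X$.

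It follows from (4) that $X'=\pi(X)$ is a symmetric space containing $I$. Let $\nu(X)$ be the dimension of the linear span of $\log X$. The set $\log X'\subset\log X$ is orthogonal to $H\in\log X$, so

$$\nu(X')<\nu(X).\tag{5}$$

LEMMA 3.2. *Let $f:X\to\mathbb R$ be continuous, convex and bounded below, and bounded above on the ray $\{e^{sH}\mid s\ge0\}$. Then $\hat f(x)=\lim_{t\to\infty}f(\Phi_tx)$ exists and $\hat f\le f$. The function $\hat f$ is continuous on $X$, is convex on $X'$, and satisfies $\hat f\circ\pi=\hat f$.*

*Proof.* We may assume that $f\ge0$. Convexity and Lemma 3.1(a) give $f(\Phi_tx)\le f(x)$ for $t\ge0$. So $f(\Phi_tx)$ decreases to a limit $\hat f(x)$, and $\hat f\circ\Phi_s=\hat f$ for all real $s$. On block diagonal matrices $\Phi_t$ agrees with the congruence $\sigma_{-t}$. Hence $\hat f$ is convex on $X'$.

Fix $x\in X$ and an integer $k\ge1$. For $y\in X$ and $t\ge0$, let

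$$z_\pm=\Phi_{-t}(\Phi_tx\,\#_{\pm k}\,\Phi_ty)\in X.$$

By (G2),

$$\Phi_ty=\Phi_tx\,\#_{1/k}\,\Phi_tz_+,\qquad\Phi_tx=\Phi_ty\,\#_{1/(k+1)}\,\Phi_tz_-.$$

Since $f\ge0$ and $f(\Phi_tz_\pm)\le f(z_\pm)$, convexity yields

$$|f(\Phi_ty)-f(\Phi_tx)|\le\max\{f(z_+),f(z_-)\}/k.$$

By Lemma 3.1(b), the right side tends to $f(x)/k$ as $y\to x$, uniformly in $t$. As $k$ is arbitrary,

$$\lim_{y\to x}\ \sup_{t\ge0}|f(\Phi_ty)-f(\Phi_tx)|=0.\tag{6}$$

In particular, $\hat f$ is continuous.

Now let $x,y\in X$ satisfy $\Delta(x)=\Delta(y)$. By Lemma 3.1(c) and (6),

$$\hat f(x)=\lim_{t\to\infty}f(x\,\#_{1/2}\,\Phi_{2t}y)\le\tfrac12f(x)+\tfrac12\hat f(y).$$

Apply this to $\Phi_sx$ and $\Phi_sy$, and let $s\to\infty$. We obtain $\hat f(x)\le\hat f(y)$, and equality follows by symmetry. Thus $\hat f(x)=\hat f(\Delta(x))$. Finally, $\pi(x)$ lies on the $\Phi$-orbit of $\Delta(x)$, so $\hat f(\pi(x))=\hat f(x)$. □

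LEMMA 3.3. *Let $(S_\delta)$ be admissible, with $e^{sH}\in S_0$ for all $s\ge0$. Let $S'_\delta$ be the closure of $\pi(S_\delta)$ in $X'$. Then $(S'_\delta)$ is admissible in $X'$ and $I\in S_0'$. For $f$ as in Lemma 3.2,*

$$\inf_{S'_\delta}\hat f=\inf_{S_\delta}f\qquad(\delta\ge0).\tag{7}$$

*Proof.* Lemma 3.1(a) shows that $\Phi_tS_\delta\subset S_\delta$ for $t\ge0$. Hence $\inf_{S_\delta}f=\inf_{S_\delta}\hat f$. Since $\hat f$ is continuous and $\hat f\circ\pi=\hat f$, this proves (7).

The family $(S'_\delta)$ is tame and increasing, and $I\in S'_0$. For $x,y\in S_\delta$ and $0\le\lambda\le1$, relations (2) and (4) give

$$\pi(\Phi_tx\,\#_\lambda\,\Phi_ty)=\pi(\sigma_t\Phi_tx\,\#_\lambda\,\sigma_t\Phi_ty)\longrightarrow\pi(x)\#_\lambda\pi(y).$$

The left side belongs to $\pi(S_\delta)$, so $S'_\delta$ is convex.

It remains to show that every $z\in\bigcap_{\delta>0}S'_\delta$ lies in $S'_0$. The geodesic $\Gamma=\{zs^H\mid s>0\}$ is tame, convex and invariant under every $\sigma_t$. For $x\in S_\delta$,

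$$\rho(\Phi_tx,\Gamma)=\rho(\sigma_t\Phi_tx,\Gamma)\longrightarrow\rho(\Delta(x),\Gamma)=\rho(\pi(x),\Gamma)\le\rho(\pi(x),z).$$

Thus $\rho(\Gamma,S_\delta)=0$ for all $\delta>0$. Corollary 3.2 gives $\rho(\Gamma,S_0)=0$. So there are $x_k\in S_0$ and $t_k\in\mathbb R$ with $\sigma_{t_k}x_k\to z$. Then $\pi(x_k)=\pi(\sigma_{t_k}x_k)\to\pi(z)=z$, and $z\in S'_0$. □

We can now prove the main result. The objective need not be tame or Lipschitz on $X$.

THEOREM 3.2. *Assume that (Q) holds and $f_0$ is convex. Then there are $C,\alpha,\delta_0>0$ such that*

$$v(\delta)\ge M_P-C\delta^\alpha\qquad(0\le\delta\le\delta_0).\tag{8}$$

*In particular, $M_P=M_D$.*

*Proof.* We prove the estimate for $v(\delta)=\inf_{S_\delta}f$, where $(S_\delta)$ is any admissible family, $f$ is continuous and convex, and $v(0)$ is finite.

Replacing $f$ by $\max\{f,v(0)-1\}$ replaces $v$ by $\max\{v,v(0)-1\}$. This does not affect the assertion for small $\delta$, so we may assume that $f$ is bounded below. After a congruence, $I\in S_0$. We use induction on $\nu(X)$. The sets

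$$Z_\delta=\{x\in S_\delta\mid f(x)\le f(I)\}$$

are closed and convex, they contain $I$, and $v(\delta)=\inf_{Z_\delta}f$.

*Case 1: some $Z_{\delta_1}$ with $\delta_1>0$ lies in a closed ball $B$ about $I$.* This includes the case $\nu(X)=0$. The function

$$\eta(\delta)=\max\{e^{\rho(x,S_0)}-1\mid x\in S_\delta\cap B\}$$

is tame and nondecreasing, and $\eta(0+)=0$ by compactness. By (T2), $\eta(\delta)=O(\delta^\alpha)$. For $\delta\le\delta_1$, each $x\in Z_\delta$ is within distance $\eta(\delta)$ of a nearest point of $S_0$. That point lies in the concentric ball of twice the radius, where $f$ is Lipschitz. The estimate follows.

*Case 2: $Z_\delta$ is unbounded for every $\delta>0$.* Choose $x_k\in Z_{1/k}$ with $r_k=\rho(I,x_k)=\|\log x_k\|\to\infty$. Along a subsequence, $(\log x_k)/r_k\to H\ne0$. For fixed $s\ge0$ and large $k$, the point $I\#_{s/r_k}x_k$ lies in $Z_{1/k}$, and these points converge to $e^{sH}$. Hence $e^{sH}\in Z_0$ for all $s\ge0$.

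Lemmas 3.2 and 3.3 now apply. They give an admissible family $(S'_\delta)$ in $X'$ with $I\in S_0'$, and a continuous convex function $\hat f$ on $X'$ that is bounded below. By (7), these data have the same function $v$. By (5), the induction hypothesis applies to them.

This proves (8), and Proposition 2.1 gives $M_P=M_D$. □

When the constraints are convex, the linear Lagrangian also has no gap.

COROLLARY 3.3. *Let $f_0,f_1,\dots,f_m$ be continuous convex functions on a symmetric space $X$. For each $i\ge1$, let $f_i$ or $e^{f_i}$ be tame. If the infimum on the left is finite, then*

$$\inf\{f_0(x)\mid f_i(x)\le0,\ 1\le i\le m\}=\sup_{\lambda\in\mathbb R^m_+}\ \inf_{x\in X}\Big\{f_0(x)+\sum_{i=1}^m\lambda_if_i(x)\Big\}.$$

*Proof.* For each $i\ge1$, choose a tame function among $f_i$ and $e^{f_i}-1$. Their maximum $\psi$ satisfies (Q). The set

$$W=\{(w_0,\dots,w_m)\mid\text{some }x\in X\text{ has }f_i(x)\le w_i\text{ for all }i\}$$

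is convex in $\mathbb R^{m+1}$. For $c<M_P$, Theorem 3.2 shows that $(c,0,\dots,0)\notin\operatorname{cl}W$. Strict separation gives $\lambda_0,\dots,\lambda_m\ge0$ with $\inf_X\sum_{i=0}^m\lambda_if_i>\lambda_0c$. A feasible point excludes $\lambda_0=0$, so the supremum is at least $c$. The opposite inequality is weak duality. □

The next result is the analogue of [20, Corollary 3.4], for quasiconvex objectives, without boundedness.

COROLLARY 3.4. *Assume that (Q) holds and $f_0$ is quasiconvex and uniformly continuous. Then $v(0+)=M_P=M_D$.*

*Proof.* Suppose that $v(0+)<c<M_P$. The convex set $\Gamma=\{x\in X\mid f_0(x)\le c\}$ meets every $X_\delta$ with $\delta>0$. Theorem 3.2, applied to the objective $\rho(\cdot,\Gamma)$, gives $\rho(\Gamma,X_0)=0$. Uniform continuity then gives $M_P\le c$, a contradiction. □

On flat spaces the metric form of $(H_5)$ is automatic, and no convexity of the objective is needed.

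THEOREM 3.3. *Assume that (Q) holds and $X$ is flat. Then there are $C,\alpha,\delta_0>0$ such that*

$$\rho(x,X_0)\le C\delta^\alpha\qquad(x\in X_\delta,\ 0\le\delta\le\delta_0).\tag{9}$$

*Hence $v(0+)=M_P=M_D$ if $f_0$ is uniformly continuous. An estimate of the form (8) holds if $f_0$ is Lipschitz.*

*Proof.* The function

$$\eta(\delta)=\sup_{x\in X_\delta}\min\{1,e^{\rho(x,X_0)}-1\}$$

is tame and nondecreasing. By (T2), it suffices for (9) to show that $\eta(0+)=0$.

Otherwise, (T1) gives $r>0$ and a tame curve $x(s)\in X_{1/s}$ with $\rho(x(s),X_0)\ge2r$. Apply (T2) to its diagonal entries. We obtain diagonal matrices $z\succ0$ and $H$ such that $\rho(x(s),zs^H)\to0$ as $s\to\infty$. For large $s_0$, the tame convex set $\Gamma=\{zs^H\mid s\ge s_0\}$ satisfies $\rho(\Gamma,X_0)\ge r$. But $\rho(\Gamma,X_\delta)=0$ for every $\delta>0$, contrary to Corollary 3.2.

The remaining assertions follow from (9) and Proposition 2.1. □

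## 4. Penalty Function Methods

As in [20], we now normalize the objective by an additive constant so that $M_P>0$. Write $a_+=\max\{a,0\}$. For $0<p\le1$, consider

$$L_p(x,d)=\big(f_0(x)_+^{\,p}+d^p\,\psi(x)_+^{\,p}\big)^{1/p},\qquad d>0.$$

This variant of [20, Section 5, Example 2] satisfies (L1)–(L3). For small $p$, its dual program attains its value.

THEOREM 4.1. *Assume (Q). Let $f_0$ be convex, or let $X$ be flat and $f_0$ Lipschitz. Let $0<p\le\min\{1,\alpha\}$, with $\alpha$ as in (8). Then there is $d_0>0$ such that, for every $d>d_0$:*

(a) *$\inf_XL_p(\cdot,d)=M_P$;*

(b) *the minimizers of $L_p(\cdot,d)$ are exactly the optimal solutions of (P), if there are any;*

(c) *every minimizing sequence $(x_k)$ of $L_p(\cdot,d)$ satisfies $\psi(x_k)_+\to0$ and $f_0(x_k)\to M_P$.*

*Proof.* Decrease $\delta_0$ in (8) so that $\delta_0\le1$ and $C\delta_0^\alpha\le M_P$. Choose $d_0$ with $d_0\delta_0\ge M_P$ and $d_0^p\ge CM_P^{p-1}$. Let $\delta=\psi(x)_+$.

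If $\delta>\delta_0$, then $L_p(x,d_0)\ge d_0\delta\ge M_P$. If $\delta\le\delta_0$, then

$$f_0(x)_+^{\,p}\ge M_P^p\,(1-C\delta^\alpha/M_P)^p\ge M_P^p-CM_P^{p-1}\delta^\alpha\ge M_P^p-d_0^p\delta^p.$$

Thus, for all $x\in X$ and $d>d_0$,

$$L_p(x,d)^p\ge M_P^p+(d^p-d_0^p)\,\psi(x)_+^{\,p}.$$

Since $L_p=f_0$ on $X_0$, this proves (a) and (b). Along a minimizing sequence it gives $\psi(x_k)_+\to0$. Then $f_0(x_k)_+\to M_P>0$, which proves (c). □

For a general $L$, let $\gamma_k\to\infty$ and $\epsilon_k\to0$ be positive. Choose $d_k$ for $\gamma_k$ by (L3), and let $x_k$ satisfy $L(x_k,d_k)\le q(d_k)+\epsilon_k$. Every infinite run of Algorithm (A) of [20] has this form. The sequence $(x_k)$ need not have a cluster point.

THEOREM 4.2. *Assume (Q) and one of the following: $f_0$ is convex; $f_0$ is quasiconvex and uniformly continuous; $X$ is flat and $f_0$ is uniformly continuous. Then*

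(a) *$\psi(x_k)_+\le(M_P+\epsilon_k)/\gamma_k$ and $f_0(x_k)\to M_P$;*

(b) *if $X$ is flat, then $\rho(x_k,X_0)=O(\gamma_k^{-\alpha})$, with $\alpha$ as in (9);*

(c) *if $X$ is flat, $f_0$ is tame and quasiconvex, and the optimal set $X^*$ is nonempty, then $\rho(x_k,X^*)\to0$.*

*Proof.* We have $L(x_k,d_k)\le M_P+\epsilon_k$. Condition (L3) gives the bound on $\psi(x_k)_+$, and (L2) then gives $\limsup f_0(x_k)\le M_P$. By Section 3, $f_0(x_k)\ge v(\psi(x_k)_+)\to M_P$. This proves (a), and (b) follows from (9). For (c), apply Theorem 3.3 to the constraint function $\max\{\psi,f_0-M_P\}$. □

## 5. Examples

The first three examples illustrate the scope of the results. The last three show that the hypotheses are needed; in those we take $L=f_0+d\psi_+$, $d>0$.

**1) Log-log convex programs.** Let $X$ be the set of positive diagonal matrices. Convexity is then ordinary convexity in the variables $\xi_i=\log x_i$. Hypothesis (Q) covers any finite combination of the following constraints (see [1, 18] for convexity):

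- linear inequalities in $\xi$;
- posynomial inequalities;
- upper bounds on the spectral radius of a matrix with posynomial entries;
- upper bounds on $\|x^{1/2}Ax^{-1/2}\|$.

Every consistent system of this kind satisfies (9). It has zero duality gap for every convex objective and for every objective that is uniformly continuous in $\xi$.

**2) Matrix programs.** On $\mathbb P_n$, the functions $\operatorname{tr}(Ax^{\pm1})$ with $A\succeq0$, the condition number of $x$, and $\lambda_{\max}(x^{-1}B^\top xB)$ are tame and quasiconvex (see [5, 18]). Theorem 3.2 allows such constraints together with objectives such as $\log\det x+\operatorname{tr}(Ax^{-1})$, which is convex but not tame.

It also applies to certain ordinary semidefinite programs. Consider

$$\min\{\operatorname{tr}(Ax)\mid x\succeq I,\ B_i^\top xB_i\preceq x,\ 1\le i\le m\},\qquad A\succeq0.$$

Take $\psi(x)=\max\{\lambda_{\max}(x^{-1}),\max_i\lambda_{\max}(x^{-1}B_i^\top xB_i)\}-1$. If each matrix inequality is relaxed by $\delta I$, with $\delta<1$, then $\psi(x)\le\delta/(1-\delta)$. Theorem 3.2 and the separation argument of Corollary 3.3 show that the usual semidefinite dual has no gap whenever the program is feasible.

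**3) Capacities.** Let $F\ge0$ be continuous and tame on $X\times\mathbb R^N$, and convex in $x$. By Theorem 3.1 and (T3), $\inf_xF(x,\theta)$ is locally Hölder continuous in $\theta$. For fixed $p_j>0$, this applies to

$$F(x,B)=\det\Big(\sum_jp_jB_j^\top x_jB_j\Big)\Big/\prod_j(\det x_j)^{p_j},\qquad x=\operatorname{diag}(x_1,\dots,x_m).$$

Indeed, by the Cauchy–Binet formula, $F$ is a nonnegative combination of exponentials along each geodesic. Its infimum is the inverse square of the Brascamp–Lieb constant. Thus the Hölder continuity proved in [3] is a special case, and it does not depend on the particular form of $F$.

**4) Polynomial boundedness and property (C) are needed.** On positive diagonal $2\times2$ matrices, take a version of Duffin's classical example:

$$f_0=1+(1-\xi_2)_+,\qquad\psi=\sqrt{\xi_1^2+\xi_2^2}-\xi_1,\qquad\xi_i=\log x_i.$$

Both functions are convex, and $M_P=2$. Taking $\xi_2=1$ and $\xi_1\to\infty$ gives $M_D=1$.

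Every o-minimal expansion of the real field that is not polynomially bounded defines the exponential function [15], and hence defines these data. So, among o-minimal structures containing the power functions, Theorem 3.2 holds exactly for the polynomially bounded ones.

In the coordinates $\xi$ the data are semialgebraic. Hence Theorem 3.1 fails for straight segments in Euclidean space. Feasibility is needed too: with $\psi(x)=1/x$ and $f_0=1$ on $\mathbb P_1$, the program is infeasible but $M_D=1$.

**5) Flatness is needed in Theorem 3.3.** Let $X=\{x\in\mathbb P_2\mid\det x=1\}$, the hyperbolic plane, and let $\psi(x)=x_{11}x_{12}^2$.

After an affine change of parameter, a nonconstant geodesic has the form $g\operatorname{diag}(e^t,e^{-t})g^\top$. Along it, $a=x_{11}$ and $b=x_{12}$ satisfy $\ddot a=a$, $\ddot b=b$ and $|\dot a|\le a$. Therefore

$$\frac{d^2}{dt^2}(ab^2)=3ab^2+4\dot ab\dot b+2a\dot b^2\ge a\,\big(3b^2-4|b\dot b|+2\dot b^2\big)\ge0.$$

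So $\psi$ is convex, and $X_0$ consists of the diagonal matrices in $X$. The points

$$x^{(k)}=\begin{pmatrix}1/k&1\\1&2k\end{pmatrix}$$

satisfy $\psi(x^{(k)})=1/k$. They are related by diagonal congruences preserving $X_0$, so they all lie at the same distance $r>0$ from $X_0$. Thus $(H_5)$ fails.

For the Lipschitz objective $f_0=1+(r-\rho(\cdot,X_0))_+$, we get $M_P=1+r$ and $M_D=1$. By Theorem 3.2, the same constraint has no gap for any convex objective.

**6) Uniform continuity is needed in Corollary 3.4.** On positive diagonal $2\times2$ matrices, let

$$\psi=x_2-1,\qquad f_0=2-\min\{1,\,x_1(x_2-1)_+\}.$$

For $0<c\le1$, the set $\{f_0\le2-c\}$ is given by the posynomial inequality $x_2^{-1}+c\,(x_1x_2)^{-1}\le1$. Hence $f_0$ is continuous, semialgebraic and quasiconvex. We have $M_P=2$, while the points $(k,1+1/k)$ give $M_D=1$.

## References

1. Agrawal, A., Diamond, S. and Boyd, S. (2019), Disciplined geometric programming, *Optimization Letters* 13, 961–976.
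2. Belousov, E. G. and Klatte, D. (2002), A Frank–Wolfe type theorem for convex polynomial programs, *Computational Optimization and Applications* 22, 37–48.
3. Bennett, J., Bez, N., Buschenhenke, S., Cowling, M. G. and Flock, T. C. (2020), On the nonlinear Brascamp–Lieb inequality, *Duke Mathematical Journal* 169, 3291–3338.
4. Bez, N., Gauvan, A. and Tsuji, H. (2025), Operator capacity, the Brascamp–Lieb inequality and geometric programming, arXiv:2508.02118.
5. Bhatia, R. (2007), *Positive Definite Matrices*, Princeton University Press, Princeton, NJ.
6. Caprace, P.-E. and Lytchak, A. (2010), At infinity of finite-dimensional CAT(0) spaces, *Mathematische Annalen* 346, 1–21.
7. Cheng, A., Dixit, V. and Weber, M. (2024), Disciplined geodesically convex programming, arXiv:2407.05261.
8. Dolgopolik, M. V. (2024), Convergence analysis of primal-dual augmented Lagrangian methods and duality theory, arXiv:2409.13974.
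9. van den Dries, L. and Miller, C. (1996), Geometric categories and o-minimal structures, *Duke Mathematical Journal* 84, 497–540.
10. Duffin, R. J., Peterson, E. L. and Zener, C. (1967), *Geometric Programming*, Wiley, New York.
11. Eberlein, P. (1996), *Geometry of Nonpositively Curved Manifolds*, University of Chicago Press, Chicago, IL.
12. Fan, K. (1953), Minimax theorems, *Proceedings of the National Academy of Sciences USA* 39, 42–47.
13. Jiao, L., Pham, T.-S. and Tuyen, N. V. (2025), Exact penalty functions in optimization with unbounded constraint sets, arXiv:2507.03424.
14. Miller, C. (1994), Expansions of the real field with power functions, *Annals of Pure and Applied Logic* 68, 79–94.
15. Miller, C. (1994), Exponentiation is hard to avoid, *Proceedings of the American Mathematical Society* 122, 257–259.
16. Rockafellar, R. T. and Wets, R. J.-B. (1998), *Variational Analysis*, Springer, Berlin.
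17. Rubinov, A. M., Huang, X. X. and Yang, X. Q. (2002), The zero duality gap property and lower semicontinuity of the perturbation function, *Mathematics of Operations Research* 27, 775–791.
18. Sra, S. and Hosseini, R. (2015), Conic geometric optimization on the manifold of positive definite matrices, *SIAM Journal on Optimization* 25, 713–739.
19. Tseng, P. (2009), Some convex programs without a duality gap, *Mathematical Programming* 116, 553–578.
20. Wang, C. Y., Yang, X. Q. and Yang, X. M. (2003), Nonlinear Lagrange duality theorems and penalty function methods in continuous optimization, *Journal of Global Optimization* 27, 473–484.
21. Warga, J. (1992), A necessary and sufficient condition for a constrained minimum, *SIAM Journal on Optimization* 2, 665–667.
22. Zhang, P., Zhang, J. and Sra, S. (2023), Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm, *SIAM Journal on Optimization* 33, 2885–2908.
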